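# Worst-Case Approximation Thresholds for Channel Capacity and Rate Distortion With State Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known exact geometric programming dual of rate distortion with $n$ states at the decoder has exponential size. A small dual that ignores the state has error at most $\log n$. We show that, in the worst case, this error is essentially the best that can be obtained efficiently. For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish rate at most $\epsilon\log n$ from rate at least $(1-\epsilon)\log n$. We also consider geometric programs that give valid bounds for all distortion measures on a fixed source, with the distortion entering affinely as in the duals of Chiang and Boyd. Unconditionally, such programs can need $n^{\Omega(n)}$ terms to reach error $(1-\epsilon)\log n$.**

**Channel capacity with input cost and $n$ states at the encoder behaves differently. In the same class of programs, for $0\le a<1$, size $\exp(O(n^{1-a}\log n))$ suffices for error $a\log n$, and size $\exp(n^{1-a-\epsilon})$ can be necessary. Throughout, the other alphabets have size polynomial in $n$. In the lower bounds, the degree of the polynomial depends on $\epsilon$ and $a$.**

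***Index Terms*—Channel capacity, duality, geometric programming, hardness of approximation, rate distortion, state information.**

## I. Introduction

### A. Overview

Shannon closed his remarks on the duality of sources and channels in [21] as follows:

> *Thus we may have knowledge of the past but cannot control it; we may control the future but have no knowledge of it.*

The duality persists when one terminal has knowledge of a state. A channel with state known at the encoder [10] corresponds to a source with state known at the decoder [5], [24]. This paper determines how accurately these two limits can be bounded by small geometric programs, and finds that the two answers differ.

Chiang and Boyd [4] showed that, without a state, both limits have small geometric programming duals. For rate distortion with state information, they gave a dual indexed by Shannon strategies [20], whose number is exponential in the number $n$ of states. Shirazi, Basher, and Permuter [22] observed that this dual is a lower bound but is not always tight, and gave an exact one. Their program also enumerates the strategies, as do the algorithms of [6]. Since the duals in [4] are meant to generate bounds efficiently, one may hope to give up some accuracy and avoid the enumeration.

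Section II shows that this is possible for capacity, and finds the exponent of the tradeoff. Section III shows that it is impossible for rate distortion. Improving the elementary error $\log n$ by any constant factor is NP-hard. It also requires programs as large as the exact one, up to a constant in the exponent. Section IV compares the two problems. The lower bounds use specially constructed costs and distortions with values in $\{0,1\}$. The size bounds concern the programs defined in Section I-B, while the NP-hardness result concerns all algorithms.

We know of no published hardness result with an unbounded additive gap for either problem, when the cost or distortion does not depend on the state. Bruno and Vaccaro [2] recently proved that the related information bottleneck is NP-hard, with inverse polynomial gaps. Logarithmic gaps are known for minimum entropy coloring [3]. Size bounds for convex programs originate with Yannakakis [25]. They are known for small semidefinite blocks [7], and for linear [16] and semidefinite [15], [17] approximations of constraint satisfaction problems. Those results concern linear objectives. Here the objective is a difference of mutual informations, and the gap must reach its largest possible value.

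Several tools are borrowed. Describing a solution by a few free bits is an idea from the hardness of coloring [9]. The sampler in Section III-C combines an expander walk with bounded independence, as in [14]. The Appendix uses the locally consistent linear systems of [12], [19], [23], and gives a short large-alphabet variant of the rectangle arguments of [11], [16].

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$, and $\boldsymbol d\succeq0$ for a componentwise inequality. Distributions are row vectors, so $\boldsymbol{Pd}$ is an expectation. A binary field is a finite field of characteristic two.

### B. Geometric Programs That Generate Bounds

In both problems, a *test channel* consists of an auxiliary variable $U$ and a function $f(U,S)$, where $S$ is the state. It has a rate, and its expected cost or distortion is a linear function $\boldsymbol{Pd}$ of a *data vector* $\boldsymbol d\succeq0$. For a budget $D\ge0$, the capacity $C(\boldsymbol d,D)$ is the largest rate subject to $\boldsymbol{Pd}\le D$. The rate distortion function $R(\boldsymbol d,D)$ is the smallest such rate. Infeasible problems have values $-\infty$ and $+\infty$, respectively.

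*Definition 1:* Fix a source and a budget. A *dual program* is a geometric program in convex form

$$
\begin{array}{ll}
\text{maximize}&\ell_0\\
\text{subject to}&\sum_k\exp(\ell_{ik})\le1\ \text{ for all } i,\qquad\gamma\ge0
\end{array}\tag{1}
$$

with variables $(\boldsymbol\alpha,\gamma)$. Each $\ell$ has the form $\boldsymbol a^T\boldsymbol\alpha+b+\gamma\,e(\boldsymbol d)$ with $e$ affine. We require that, for every $\boldsymbol d\succeq0$, every feasible point satisfy $\ell_0\le R(\boldsymbol d,D)$. For a channel, $\ell_0$ is minimized and must satisfy $\ell_0\ge C(\boldsymbol d,D)$.

The *size* is the number of terms $\ell_{ik}$. The *error* is the supremum of the gap between the optimal value and $R$ (or $C$), over all $\boldsymbol d$ for which the latter is finite.

The coefficients are arbitrary real numbers and may depend in any way on the source or channel and on $D$. An affine inequality is a constraint with one term. The duals in [4] and [22] with one cost or distortion constraint can be written in this form. Since the constraints may force $\gamma=1$, the data may alternatively enter affinely into the logarithms of the multiplicative constants.

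A dual program *certifies $\rho$ at $\boldsymbol d$* if it has a feasible point with $\ell_0>\rho$ for a source, or $\ell_0<\rho$ for a channel. The next lemma adapts the factorization argument of [25].

*Lemma 1:* Let $\{\boldsymbol P_z\}$ come from a nonempty finite family of test channels of rate at most $\rho$ for a source, or at least $\rho$ for a channel. Suppose a dual program of size $N$ certifies $\rho$ at each of finitely many vectors $\boldsymbol d_a\in\mathbf R_+^J$. Then the matrix $(\boldsymbol P_z\boldsymbol d_a-D)_{a,z}$ is a sum of at most $2N+J+2$ entrywise nonnegative matrices of rank at most four.

*Proof:* We treat sources; for channels, reverse the inequalities involving $\rho$. A feasible point with $\gamma=0$ remains feasible, with the same objective, when $\boldsymbol d=0$. Since $R(0,D)\le\rho$, every certifying point has $\gamma>0$.

Put $\sigma=1/\gamma$ and $\boldsymbol\alpha'=\sigma\boldsymbol\alpha$. Each $\ell'=\sigma\ell$ is affine in $(\boldsymbol\alpha',\sigma,\boldsymbol d)$. With new variables $u_{ik}$, certification is expressed by

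$$
\sigma>0,\quad \sigma e^{\ell'_{ik}/\sigma}\le u_{ik},\quad\sum_k u_{ik}\le\sigma,\quad\ell'_0>\rho\sigma,\quad\boldsymbol d\succeq0.\tag{2}
$$

There are at most $2N+J+2$ conditions, the exponential ones being understood on $\sigma>0$. The $j$th says that an affine image $A_j\xi\in\mathbf R^3$ of $\xi=(\boldsymbol\alpha',\sigma,\boldsymbol u,\boldsymbol d)$ lies in a convex set. Every solution has $R(\boldsymbol d,D)>\rho$, and therefore $\boldsymbol P_z\boldsymbol d>D$ for all $z$.

For each $a$, choose a solution $\xi_a$ with data $\boldsymbol d_a$. Shrink the $j$th convex set to the polytope spanned by the points $A_j\xi_a$. The result is a feasible system of linear inequalities that implies $\boldsymbol P_z\boldsymbol d\ge D$. By the affine Farkas lemma,

$$\boldsymbol P_z\boldsymbol d-D=\sum_j h_{jz}(A_j\xi),$$

where $h_{jz}$ is affine and nonnegative on the $j$th polytope. Each matrix $(h_{jz}(A_j\xi_a))_{a,z}$ is nonnegative and has rank at most four. □

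### C. Label Systems

Both constructions start from a *label system* with $n$ states and degree $K$. It consists of the following.

- A set $V$ of variables and a $t$-element set $T_s\subseteq V$ for each $s\in[n]$. Every variable lies in exactly $K$ of these sets.
- A label set $\mathcal L$, a value set $\mathcal Z$, and maps $\pi_{sv}:\mathcal L\to\mathcal Z$ for $v\in T_s$.

A labeling $\lambda=(\lambda_s)$ is *consistent* if some $z\in\mathcal Z^V$ satisfies $\pi_{sv}(\lambda_s)=z_v$ for all $s$ and $v\in T_s$.

A *list assignment* $L$ gives each state a nonempty set $L_s\subseteq\mathcal L$. Its *value* is the largest fraction of the equations $\pi_{sv}(\lambda_s)=z_v$ that can hold with all $\lambda_s\in L_s$. Let $\chi_L(s,\cdot)$ be the indicator of $\mathcal L\setminus L_s$. For a state distribution $p$, put

$$\nu(L,\lambda)=\sum_s p(s)\chi_L(s,\lambda_s).$$

We call $L$ *$\delta$-separating* if, for every choice of $\lambda_s\in L_s$, there are sets $O_s\subseteq T_s$ with $|O_s|\ge(1-\delta)t$ such that the pairs

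$$(v,\pi_{sv}(\lambda_s)),\qquad s\in[n],\ v\in O_s,$$

are all distinct. In that case, at each variable $v$, at most one equation with $v\in O_s$ can hold. Hence the value is at most $\delta+1/K$.

*Lemma 2:* For every $\delta\in(0,1)$ there is a $\kappa>0$ with the following property. Suppose $K$ divides $n$ and $n/K^{1+\delta}\ge1/\kappa$. Then there is a label system with $n$ states and degree $K$, together with a finite family of $\delta$-separating list assignments, such that:

1. $t\le1/\kappa$, $|\mathcal L|\le n^{1/\kappa}$, and $|\mathcal Z|$ is a power of two between $n$ and $n^{1/\kappa}$.
2. For every $p$ and $D>0$, consider the matrix $\nu(L,\lambda)-D$, with rows indexed by the family and columns by the consistent labelings. It is not a sum of fewer than $D\,n^{\kappa n/K^{1+\delta}}$ nonnegative matrices of rank at most four.

The proof is in the Appendix.

## II. Channel Capacity With State Information

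### A. The Capacity Problem With Input Cost

Consider a memoryless channel $P(y|x,s)$ whose i.i.d. state $S\in[n]$ is known noncausally at the encoder. With input cost $d(x)$, the capacity is given by the Gelfand–Pinsker formula [10]

$$C(\boldsymbol d,D)=\max\,[I(U;Y)-I(U;S)],\tag{3}$$

where the maximum is over $p(u|s)$ and $X=f(U,S)$ with $\mathbf E\,d(X)\le D$.

Suppose the output has the form $Y=(Y_0,B)$, where $U-S-Y_0$ is a Markov chain. Then $I(U;S)=I(U;Y_0)+I(U;S|Y_0)$. Expanding $H(S,B|U,Y_0)$ in both orders gives

$$
I(U;Y)-I(U;S)=H(B|Y_0)-H(S|Y_0)+H(S|U,Y)-H(B|U,S,Y_0).\tag{4}
$$

### B. Geometric Programming Duals

*Proposition 1:* For every channel, budget, and integer $K\ge1$, there is a dual program with error at most $\log K$ and size $O(n|\mathcal Y||\mathcal X|^{\lceil n/K\rceil})$.

*Proof:* Divide the states into at most $K$ groups of size at most $\lceil n/K\rceil$, and reveal the group $G=G(S)$ to the receiver. The new capacity $C'$ satisfies $C\le C'\le C+\log K$. By (4), its objective is

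$$H(Y|G)-H(S|G)+H(S|U,G,Y)-H(Y|X,S).$$

Replace $U$ by the restriction $F$ of $f(U,\cdot)$ to the group $G$. This is a function of $(U,G)$ that determines $G$. The third term cannot decrease, and the others are unchanged. It therefore suffices to optimize over $p(F|s)$, where $F$ maps the group of $s$ to $\mathcal X$.

For finite random variables $A$ and $B$,

$$-H(A|B)=\sup\Big\{\mathbf E\,\phi_{AB}:\ \sum_a e^{\phi_{ab}}\le1\text{ for all }b\Big\}.\tag{5}$$

Apply this to $H(Y|G)$ and $H(S|F,Y)$, and introduce a multiplier $\gamma\ge0$ for the cost. The resulting expression is affine in $p(F|s)$, which ranges over a compact convex set, and affine in the new variables. By the minimax theorem, $C'$ is the optimal value of

$$
\begin{array}{ll}
\text{minimize}&\sum_s p(s)\alpha_s+\gamma D-H(S|G)\\[2pt]
\text{subject to}&\alpha_s+\gamma d(F(s))\ge\sum_yP(y|F(s),s)\big[\log P(y|F(s),s)-\beta_{yG(s)}-\phi_{syF}\big],\\[2pt]
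&\sum_y e^{\beta_{yg}}\le1,\qquad\sum_{s\in\operatorname{dom}F}e^{\phi_{syF}}\le1,\qquad\gamma\ge0,
\end{array}
$$

where the variables are $\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\phi,\gamma$, and the constraints range over all $F$, $s\in\operatorname{dom}F$, $g$, and $y$. Counting terms gives the size. □

### C. A Lower Bound on Size

Grouping the states is nearly the best that a dual program can do.

*Proposition 2:* For every $\epsilon\in(0,1)$ there is a $\kappa>0$ such that the following holds for all large $n$ and every power of two $K$ with $2\le K\le n^{1-\epsilon}$. There is a channel with at most $n$ states and alphabets of size at most $n^{1/\kappa}$ for which every dual program with budget $D=\epsilon/2$ and size at most

$$n^{\kappa n/K^{1+\epsilon}}$$

has optimal value at least $\log K$ at some $\{0,1\}$-valued cost satisfying

$$0\le C(\boldsymbol d,D)\le\epsilon\log K+\log6.$$

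*Proof:* Rounding $n$ down to a multiple of $K$ loses at most a factor of two, which we absorb into $\kappa$. Put $\delta=\epsilon/2$. Then $n/K^{1+\delta}\ge n^{\epsilon/2}/2$, so Lemma 2 applies.

Let $K=2^j$ and identify $\mathcal Z$ with a binary field. Let $\mathcal H$ consist of the maps that multiply by a field element and keep the first $j$ bits. For $z\ne z'$ and uniform $h\in\mathcal H$, the difference $h(z)-h(z')$ is uniform on $\mathbb F_2^j$.

The state $S$ is uniform. An input is a triple $(\hat s,\lambda,w)\in[n]\times\mathcal L\times\mathbb F_2^j$. The channel draws $v\in T_S$ and $h\in\mathcal H$ independently and uniformly. It outputs $Y_0=(v,h)$ together with

$$B=\begin{cases}h(\pi_{Sv}(\lambda))+w,&\hat s=S,\\ \text{an independent uniform element of }\mathbb F_2^j,&\hat s\ne S.\end{cases}$$

A list assignment defines the cost $d_L(\hat s,\lambda,w)=\chi_L(\hat s,\lambda)$. Some input has cost zero, so $C(\boldsymbol d_L,D)\ge0$.

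Given a consistent labeling $\lambda$ with values $z$, let $U$ be uniform on $\mathbb F_2^j$ and independent of $S$, and send $(S,\lambda_S,U)$. Then $B=h(z_v)+U$, so $Y$ determines $U$. This test channel has rate $\log K$, and its expected cost is $\nu(L,\lambda)$ for every $L$.

Next let $L$ be $\delta$-separating, and consider any test channel of cost at most $D$. Put $p_1=\mathbf{Prob}\{\hat s\ne S\}$. Since $H(B|Y_0)\le\log K=H(S|Y_0)$, identity (4) bounds the rate by

$$H(S|U,Y)-p_1\log K.\tag{6}$$

For each value of $U$, write $f(U,s)=(\hat s_s,\lambda_s,w_s)$. Set $\lambda'_s=\lambda_s$ if $\lambda_s\in L_s$, and choose any $\lambda'_s\in L_s$ otherwise. Let $O_s$ be the separating sets for $\lambda'$. Define $Z$ as follows:

- $Z=1$ if $\hat s_S\ne S$;
- $Z=2$ if $\hat s_S=S$, and either $\lambda_S\notin L_S$ or $v\notin O_S$;
- $Z=3$ otherwise.

Then $\mathbf{Prob}\{Z=2\}\le D+\delta$. In all cases, $v$ leaves only $K$ possibilities for $S$. If $Z=3$, then $S$ belongs to the set

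$$\mathcal A=\{s:\ v\in O_s,\ h(\pi_{sv}(\lambda'_s))+w_s=B\},$$

which is determined by $(U,Y)$.

Condition on $(U,S,v)$ with $Z=3$. The map $h$ is still uniform. Every other state $s$ with $v\in O_s$ has a value at $v$ different from that of $S$, so it lies in $\mathcal A$ with probability $1/K$. Thus $\mathbf E[\,|\mathcal A|\mid Z=3]\le2$. By Jensen's inequality,

$$H(S|U,Y)\le\log3+(p_1+D+\delta)\log K+\log2.$$

With (6), this gives $C(\boldsymbol d_L,D)\le\epsilon\log K+\log6$.

Finally, suppose a dual program of size $N$ certifies $\log K$ at every $\boldsymbol d_L$ in the family. Lemmas 1 and 2 give

$$2N+|\mathcal X|+2\ge D\,n^{\kappa'n/K^{1+\delta}},$$

where $\kappa'$ is the constant of Lemma 2. The exponent tends to infinity uniformly in $K$, and $|\mathcal X|$ is polynomial in $n$. The claim follows with a smaller constant $\kappa$. □

## III. Rate Distortion With State Information

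### A. The Rate Distortion Problem

Let $(X,S)$ be drawn i.i.d. from $p(x,s)$, with $S\in[n]$ known at the decoder. For a distortion measure $d(x,\hat x)$, the Wyner–Ziv formula [24] is

$$R(\boldsymbol d,D)=\min I(X;U|S)=\min\,[I(X;U)-I(S;U)],\tag{7}$$

where $U-X-S$ is a Markov chain and $\mathbf E\,d(X,f(U,S))\le D$. This is the two-sided problem of [4] with a constant encoder state, so our lower bounds also apply to that problem.

### B. Geometric Programming Duals

We first record the two known bounds in the form of Definition 1. The first is the program of [22], and the second follows from the stateless dual of [4].

*Proposition 3:* Every source and budget admit the following dual programs.

- *Exact dual.* The error is zero and the size is $O(n|\mathcal X||\hat{\mathcal X}|^n)$.
- *Stateless dual.* The error is at most $I(X;S)\le\log n$ and the size is $O(|\mathcal X||\hat{\mathcal X}|)$.

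*Proof:* Replacing $U$ by the strategy $F=f(U,\cdot)$ does not increase $I(X;U|S)$. Apply (5) to $H(X|F,S)$ and use the minimax theorem as before. Then $R(\boldsymbol d,D)$ is the optimal value of

$$
\begin{array}{ll}
\text{maximize}&H(X|S)+\sum_xp(x)\alpha_x-\gamma D\\[2pt]
\text{subject to}&\alpha_x\le\sum_sp(s|x)[\phi_{xsF}+\gamma d(x,F(s))]\quad\text{for all }x,F,\\[2pt]
&\sum_xe^{\phi_{xsF}}\le1\quad\text{for all }s,F,\qquad\gamma\ge0.
\end{array}\tag{8}
$$

Let $R_0$ be the rate distortion function without the state. It is given by (8) with $n=1$. For every test channel,

$$I(X;U|S)=I(X;U,S)-I(X;S)\ge I(X;\hat X)-I(X;S).$$

Hence $R_0-I(X;S)\le R\le R_0$. Subtract $I(X;S)$ from the objective of the program for $R_0$. □

### C. Sources From Label Systems

The distortion measure cannot see the state. A decoder in one state may therefore output a reconstruction intended for another. The construction below makes this useful only to an encoder that spends nearly $\log n$ nats.

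*Lemma 3:* For every $\epsilon\in(0,1)$ there are $\delta,D>0$ with the following property. From a label system with sufficiently many states $n$, one can construct in polynomial time a source with state set $[n]$ and $|\hat{\mathcal X}|\le n^{1+\epsilon}|\mathcal L|$. From each list assignment $L$, one can construct in polynomial time a $\{0,1\}$-valued distortion $\boldsymbol d_L$ with $R(\boldsymbol d_L,0)<\infty$. These satisfy:

1. Each consistent labeling $\lambda$ gives a test channel of rate at most $\epsilon\log n$ whose expected distortion is $\nu(L,\lambda)$ for every $L$.
2. If $L$ has value at most $\delta$, then $R(\boldsymbol d_L,D)\ge(1-\epsilon)\log n$.

*Proof:* We may take $\epsilon$ rational. Put

$$m=5+\lceil4/\epsilon\rceil,\quad k=\lfloor\epsilon\log_2n\rfloor,\quad\delta=\frac{2^{-m}}{2m^2},\quad D=\frac{\epsilon}{8m},\quad\beta=2^{2-m}.$$

*The source.* Let $\mathcal H$ be an $m$-wise independent family of uniform maps $\mathcal Z\to\{0,1\}$. For example, embed $\mathcal Z$ in a binary field of order at most $2|\mathcal Z|$, and take one bit of a random polynomial of degree less than $m$.

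A *query* is a tuple $(v,s_1,\dots,s_m,h)$ with $v\in T_{s_i}$ for all $i$ and $h\in\mathcal H$. There are $Q=|V|K^m|\mathcal H|\ge n$ queries. In a uniform query, each $s_i$ is uniform on $[n]$.

Let $\mathbb G$ be a field whose order is a power of four in $[Q,4Q)$. Map $\mathbb G$ onto the queries as evenly as possible. A uniform element of $\mathbb G$ then gives each query with probability at most $2/Q$.

On every square number of vertices there is an explicit $8$-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [13, Sec. 8]. A fixed power of it is a constant-degree multigraph on $\mathbb G$ whose walk operator $A$ has nontrivial eigenvalues of absolute value at most $\beta$.

The source letter $X$ consists of a stationary walk $\omega_1,\dots,\omega_k$ on this graph and an independent uniform polynomial $\varphi$ over $\mathbb G$ of degree less than $m$. Its alphabet has polynomial size. Fix distinct $e_1,\dots,e_k\in\mathbb G$, and put

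$$\zeta_l=\omega_l+\varphi(e_l).$$

Any $m$ of the $\zeta_l$ are independent and uniform. Let $(v_l,s_{l1},\dots,s_{lm},h_l)$ be the query given by $\zeta_l$. The state is $S=s_{li}$, where $(l,i)$ is uniform and independent of $X$.

*The distortion.* A reconstruction is a triple $(\hat s,\lambda,u)\in[n]\times\mathcal L\times\{0,1\}^k$. It *fits* $x$ if, for some $(l,i)$,

$$\hat s=s_{li}\qquad\text{and}\qquad h_l(\pi_{\hat sv_l}(\lambda))=u_l.\tag{9}$$

The distortion is $\chi_L(\hat s,\lambda)$ if the reconstruction fits, and $1$ otherwise. Every $x$ has a reconstruction of distortion zero, so $R(\boldsymbol d_L,0)$ is finite.

For a consistent labeling with values $z$, take

$$U=(h_l(z_{v_l}))_{l\le k},\qquad f(U,S)=(S,\lambda_S,U).$$

This reconstruction always fits, and the rate is at most $k\log2$. This proves the first assertion.

*A single strategy.* Suppose $L$ has value at most $\delta$. One equation can always be satisfied at each variable, so $1/K\le\delta$. Fix a strategy

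$$F(s)=(\hat s(s),\lambda(s),u(s)).$$

Say that query $l$ of $x$ is *answered* if $d_L(x,F(s_{li}))=0$ for every $i$. Say that $F$ *serves* $x$ if at least $k/2$ queries are answered. We claim that

$$\mathbf{Prob}\{F\text{ serves }X\}\le\frac{2(km)^2+1}{n}.\tag{10}$$

Call $x$ *crossed* if $\hat s(s_{li})=s_{l'i'}$ for some $l\ne l'$ and some $i,i'$. By pairwise independence, this has probability at most $2(km)^2/n$.

If $x$ is not crossed and query $l$ is answered, then (9) must hold with the same index $l$ for each of its $m$ states. The query then belongs to the set $\mathcal B_l$ of tuples $(v,s_1,\dots,s_m,h)$ such that, for all $i$,

$$\hat s(s_i)\in\{s_1,\dots,s_m\},\quad\lambda(s_i)\in L_{\hat s(s_i)},\quad h\big(\pi_{\hat s(s_i)v}(\lambda(s_i))\big)=u_l(s_i).$$

To bound the density of $\mathcal B_l$, set $\lambda'_s=\lambda(s)$ if $\lambda(s)\in L_s$, and choose any $\lambda'_s\in L_s$ otherwise. In a uniform query, the $s_i$ are independent given $v$. Consider two events.

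- We have $\hat s(s_i)=s_{i'}$ for some $i\ne i'$. This has probability at most $m^2/K\le m^2\delta$.
- Two of the values $\pi_{s_iv}(\lambda'_{s_i})$ coincide. Given $v$, a fixed pair coincides with probability at most the frequency of the most common value at $v$. The average of this frequency over $v$ is at most the value of $L$. So this event also has probability at most $m^2\delta$.

Outside these events, membership in $\mathcal B_l$ forces $\hat s(s_i)=s_i$ and $\lambda(s_i)=\lambda'_{s_i}$. It then prescribes $h$ at $m$ distinct points. Hence $\mathcal B_l$ has density at most $2m^2\delta+2^{-m}=2^{1-m}$, and its preimage in $\mathbb G$ has density at most $\beta$.

Now condition on $\varphi$. Query $l$ lies in $\mathcal B_l$ only if $\omega_l$ lies in a fixed translate of that preimage. Let $\Pi$ and $\Pi'$ be the coordinate projections onto two sets of density at most $\beta$. Splitting $A^j$ into the averaging operator and a remainder gives $\|\Pi'A^j\Pi\|\le2\beta$ for $j\ge1$. The walk therefore visits the prescribed sets at $b$ given times with probability at most $\beta(2\beta)^{b-1}$. By a union bound, it does so at $k/2$ or more times with probability at most

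$$2^k(2\beta)^{k/2}=2^{-(m-5)k/2}\le1/n$$

for large $n$. This proves (10).

*The rate.* Take any test channel with distortion at most $D$. Since $U-X-S$ is a Markov chain, we may take $(l,i)$ independent of $(X,U)$. If $f(U,\cdot)$ does not serve $X$, the expected distortion given $(X,U)$ is at least $1/(2m)$. So it serves $X$ with probability at least $1-2mD=1-\epsilon/4$.

Under the product of the marginals of $X$ and $U$, the same event obeys the bound (10). Data processing for divergence gives

$$I(X;U)\ge(1-\epsilon/4)\log\frac{n}{2(km)^2+1}-\log2.\tag{11}$$

Any $m$ of the $\zeta_l$ are independent functions of $X$, so their mutual informations with $U$ sum to at most $I(X;U)$. Averaging over the sets of $m$ indices gives

$$I(S;U)\le\frac1k\sum_lI(\zeta_l;U)\le\frac{I(X;U)}m\le\frac\epsilon4I(X;U).$$

With (11), the rate is at least $(1-\epsilon/4)^2\log n-O(\log\log n)$. This exceeds $(1-\epsilon)\log n$ for large $n$. □

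### D. Limits of Efficient Bounding

We use the following standard consequence of the PCP theorem [1] and parallel repetition [18], in the regular form obtained in [8].

> For every $\delta>0$, there is a constant bound on $|\mathcal L|$ and $|\mathcal Z|$ under which it is NP-hard to distinguish label systems that have a consistent labeling from those in which the full lists $L_s=\mathcal L$ have value at most $\delta$.

*Proposition 4:* For every $\epsilon\in(0,1/2)$ there is a $D>0$ such that the following problem is NP-hard. Given a rational distribution $p(x,s)$ with $n$ states and a $\{0,1\}$-valued distortion measure, distinguish between

$$R(\boldsymbol d,0)\le\epsilon\log n\qquad\text{and}\qquad R(\boldsymbol d,D)\ge(1-\epsilon)\log n.$$

This holds even when $|\hat{\mathcal X}|=O(n^{1+\epsilon})$ and zero distortion is feasible.

*Proof:* Apply Lemma 3 with full lists. If there is a consistent labeling, then $\nu(L,\lambda)=0$ and the first inequality holds. If the value is at most $\delta$, the second holds. □

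Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always locates $R$ in an interval of length $a\log n$, for any fixed $a<1$. The stateless dual locates it in an interval of length $\log n$. By the last sentence of the proposition, even the trivial interval $[0,\log|\hat{\mathcal X}|]$ cannot always be shortened by a constant factor.

For dual programs we obtain a quantitative bound with no complexity assumption.

*Proposition 5:* For every $\epsilon\in(0,1/2)$ there are $\kappa,D>0$ such that the following holds for all large $n$. There is a source with at most $n$ states and alphabets of size at most $n^{1/\kappa}$ for which every dual program with budget $D$ and size at most $n^{\kappa n}$ has optimal value at most $\epsilon\log n$ at some $\{0,1\}$-valued distortion satisfying

$$(1-\epsilon)\log n\le R(\boldsymbol d,D)<\infty.$$

*Proof:* Take $\delta$ and $D$ from Lemma 3 with parameter $\epsilon/2$. Put $K=\lceil2/\delta\rceil$ and $n'=K\lfloor n/K\rfloor$. Apply Lemma 2 with $n'$ states and parameter $\delta/2$, and form the source of Lemma 3.

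Each list assignment in the family has value at most $\delta/2+1/K\le\delta$. Hence, for large $n$,

$$R(\boldsymbol d_L,D)\ge(1-\epsilon/2)\log n'\ge(1-\epsilon)\log n.$$

The consistent labelings give test channels of rate at most $\epsilon\log n$ and distortion $\nu(L,\lambda)$. If a dual program of size $N$ certifies $\epsilon\log n$ at every $\boldsymbol d_L$, Lemmas 1 and 2 give

$$2N+|\mathcal X||\hat{\mathcal X}|+2\ge n^{\Omega(n)},$$

because $K$ and $D$ are constants. The alphabets have polynomial size, so $N\ge n^{\Omega(n)}$. □

For these sources, the exact dual (8) has size $n^{O(n)}$. Up to the constant in the exponent, an error of $0.99\log n$ is therefore as expensive as no error at all.

## IV. Shannon Duality and the Size of the Duals

Let $N_R(n,a,b)$ be the least $N\ge3$ such that every source with at most $n$ states and alphabets of size at most $n^b$ has, for every budget, a dual program of size at most $N$ and error at most $a\log n$. Define

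$$E_R(a)=\sup_b\ \limsup_{n\to\infty}\frac{\log\log N_R(n,a,b)}{\log n},$$

and define $E_C(a)$ in the same way for channels.

*Corollary 1:* The exponents are those in Table I.

**TABLE I. Size exponents for error $a\log n$**

| | Channel capacity, $E_C(a)$ | Rate distortion, $E_R(a)$ |
|---|---|---|
| $0\le a<1$ | $1-a$ | $1$ |
| $a\ge1$ | $0$ | $0$ |

*Proof:* The upper bounds follow from Proposition 1 with $K=\lfloor n^a\rfloor$ and from Proposition 3. Both exponents are nonnegative, which settles $a\ge1$.

Let $a<1$. Proposition 5 with $1-2\epsilon>a$ gives $E_R(a)\ge1$. For capacity, take $\epsilon$ so small that $a'=(a+\epsilon)/(1-\epsilon)<1-\epsilon$. Let $K$ be the power of two in $[n^{a'},2n^{a'})$. For large $n$, the gap in Proposition 2 is at least

$$(1-\epsilon)\log K-\log6>a\log n.$$

Hence $E_C(a)\ge1-(1+\epsilon)a'$. Let $\epsilon\to0$. □

Without a state, the two geometric programs correspond term by term [4]. With a state, their exact size exponents still agree, but the exponents differ at every error $a\log n$ with $0<a<1$. The two proofs show where the difference arises.

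- For a channel, revealing the group of the state to the receiver gains at most $\log K$. A gap near $\log K$ is obtained from a label system of degree $K$, and the hardness of that system decreases as $K$ grows.
- For a source, one letter can contain $\Theta(\log n)$ queries. The encoder must prepare for all of them, although the state selects only one. A label system of constant degree then produces the full gap without any increase in the number of states.

## V. Conclusion

In the worst case, the stateless dual gives an essentially optimal efficient bound on rate distortion with $n$ decoder states, unless $\mathrm P=\mathrm{NP}$. Among the programs of Definition 1, improving its error $\log n$ by a constant factor requires size $n^{\Omega(n)}$. Capacity with encoder state instead admits a gradual tradeoff with exponent $1-a$.

We have not determined the constant in $n^{\Omega(n)}$, and we have not proved an NP-hardness analog for capacity. The size bounds do not cover semidefinite programs with large blocks. Particular distortion measures, such as Hamming distortion, may admit much better approximations.

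## Appendix: Proof of Lemma 2

### A. A Locally Consistent Linear System

Fix an integer $j\ge1+1/\delta$. Put $\tau=4j$, $t=\lceil(\tau+1)/\delta\rceil$, and $m=n/K$. Let $r$ be the least power of two with

$$r\ge\max\{3\cdot2^tn^{\tau+2},\ (12tn)^{12}\},$$

and let $\mathbb F$ be the field with $r$ elements.

*Expansion.* Take $t$ independent uniformly random partitions of $[n]$ into $m$ labeled parts of size $K$. The variables are the $tm$ parts, and $T_s$ consists of the parts containing $s$. Put

$$k_0=\frac{mK^{-\delta}}{3e\,2^{t+j}},\qquad q=\lfloor k_0/2\rfloor.$$

For small $\kappa$, the hypothesis of the lemma gives $q\ge t$.

Expose the variables of $k\le k_0$ given states one at a time. Each repeats an earlier variable with conditional probability at most $kK/(n-k)\le2k/m$. The probability that some $k$ states have at least $jk$ repeats is therefore at most

$$\Big(\frac{en}k\Big)^k2^{tk}\Big(\frac{2k}m\Big)^{jk}=\Big[e\,2^{t+j}K(k/m)^{j-1}\Big]^k\le3^{-k}.$$

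These bounds sum to less than one. Fix partitions for which any $k\le k_0$ states cover at least $(t-j)k$ variables.

*Separation.* Let $\mathcal C\subseteq\mathbb F^t$ be a Reed–Solomon code of dimension $\tau$. Its dual has minimum distance $\tau+1$. Identify $\mathbb F^{T_s}$ with $\mathbb F^t$, and choose independent uniform vectors $b_s\in\mathbb F^{T_s}$.

Fix $k$ states and a codeword $c_s$ for each of them, and put $w_s=b_s+c_s$. Expose the pairs $(v,w_s(v))$ in order. Each repeats an earlier pair with conditional probability at most $n/r$. The probability that some choice of $k$ states and codewords has at least $(\tau+1)k$ repeats is at most

$$n^kr^{\tau k}2^{tk}(n/r)^{(\tau+1)k}\le3^{-k}.$$

Fix the $b_s$ so that this happens for no $k$. Then, for every choice of $w_s\in b_s+\mathcal C$, any $k$ states produce at least $(t-\tau-1)k$ distinct pairs. By Hall's theorem, there are sets $O_s\subseteq T_s$ of size $t-\tau-1\ge(1-\delta)t$ such that

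$$\text{the pairs }(v,w_s(v)),\quad s\in[n],\ v\in O_s,\quad\text{are distinct.}\tag{12}$$

*Local distributions.* A *combination* is a tuple $\xi=(\xi_s)$, where $\xi_s\in\mathcal C^\perp$ is regarded as a vector in $\mathbb F^V$ supported on $T_s$. Its *length* is the number of nonzero $\xi_s$.

Consider a combination of length $k\le k_0$. Its members have at least $(\tau+1)k$ nonzero coordinates in total. By expansion, at most $2jk$ incidences of these $k$ states involve a shared variable. Hence $\sum_s\xi_s$ has weight at least $(\tau+1-2j)k\ge k$.

For $T\subseteq V$ with $|T|\le q$, let $\Xi_T$ be the set of combinations of length at most $q$ whose sum is supported in $T$. Adding two members gives length at most $2q\le k_0$, and the weight bound then gives length at most $q$. Thus $\Xi_T$ is a vector space. By the same bound, $\xi\mapsto\sum_s\xi_s$ is injective on it. Consequently the equations

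$$\Big\langle\sum_s\xi_s,w\Big\rangle=\sum_s\langle\xi_s,b_s\rangle,\qquad\xi\in\Xi_T,$$

define a nonempty affine subspace of $\mathbb F^T$. Let $\mu^{T}$ be uniform on it.

The projection of this subspace to $T'\subseteq T$ is defined by those equations whose left side is supported in $T'$, that is, by $\Xi_{T'}$. So the distributions $\mu^T$ have consistent marginals. Combinations of length one show that $\mu^{T_s}$ is supported on $b_s+\mathcal C$.

Let $\upsilon$ be the uniform distribution on $\mathbb F$, and let $\mathbf 1_c$ be the point mass at $c$. Define a signed measure on $\mathbb F^V$ by

$$\mu=\sum_{|I|\le q}\mathbf E_{w\sim\mu^I}\Big[\bigotimes_{v\in I}(\mathbf 1_{w_v}-\upsilon)\otimes\bigotimes_{v\notin I}\upsilon\Big].$$

Only the terms with $I\subseteq T$ contribute to its marginal $\mu_T$. By consistency and the triangle inequality,

$$\mu_T=\mu^T\ \text{ if }|T|\le q,\qquad\|\mu_T\|_1\le3^{|T|}\ \text{ for all }T.\tag{13}$$

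### B. A Bound on Rectangles

Let $\Omega=\mathbb F^2$, and for $a,z\in\Omega$ put $g(a,z)=a_0+z_0+a_1z_1$. Fixing either argument leaves $g$ uniform. All inner products and operator norms below use uniform probability measures.

For $c\in\mathbb F$, put $E_c(a,z)=r\,\mathbf 1\{g(a,z)=c\}-1$. Direct counting gives

$$\mathbf E_z[E_c(a,z)E_c(a',z)]=\begin{cases}r-1,&a=a',\\-1,&a_1=a'_1,\ a_0\ne a'_0,\\0,&a_1\ne a'_1.\end{cases}$$

This matrix has largest eigenvalue $r$. Since $|\Omega|=r^2$, the operator with kernel $E_c$ has norm $r^{-1/2}$.

Apply $g$ coordinatewise to $a,z\in\Omega^V$. For any signed measure $\mu$ on $\mathbb F^V$, define

$$W_\mu(a,z)=r^{|V|}\mu(g(a,z))=\sum_{I\subseteq V}\sum_{w\in\mathbb F^I}\mu_I(w)\prod_{v\in I}E_{w_v}(a_v,z_v).\tag{14}$$

Put $\theta=4r^{-1/6}$ and

$$\Phi(\mu)=\sum_{I\subseteq V}\theta^{|I|}\|\mu_I^-\|_1,$$

where $\mu_I^-$ is the negative part of the marginal $\mu_I$.

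*Lemma 4:* Suppose $\theta|V|\le1$. For every signed measure $\mu$ and all $A,B\subseteq\Omega^V$ of densities $\alpha,\beta$,

$$\langle W_\mu,\mathbf 1_{A\times B}\rangle\ge-2\Phi(\mu)(\alpha\beta)^{1/4}.$$

*Proof:* Use induction on $|V|$, and then on $|A|+|B|$. We may assume that $A$ and $B$ are nonempty. Let $\alpha_I(a_I)$ and $\beta_I(z_I)$ be the densities of the sections obtained by fixing the coordinates in $I$.

Suppose first that $\alpha_I\le r^{|I|/3}\alpha$ and $\beta_I\le r^{|I|/3}\beta$ everywhere, for every nonempty $I$. This includes the case $V=\emptyset$. Then $\|\alpha_I\|_2\|\beta_I\|_2\le r^{|I|/3}\alpha\beta$. The term $I$ in (14) therefore contributes at most $\|\mu_I\|_1r^{-|I|/6}\alpha\beta$ in absolute value. With $\mu_\emptyset$ the total mass, we have $\|\mu_I\|_1=\mu_\emptyset+2\|\mu_I^-\|_1$. Hence

$$\frac{\langle W_\mu,\mathbf 1_{A\times B}\rangle}{\alpha\beta}\ge\mu_\emptyset\big[2-(1+r^{-1/6})^{|V|}\big]-2\sum_{I\ne\emptyset}r^{-|I|/6}\|\mu_I^-\|_1.$$

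The bracket lies in $[0,1]$, so the right side is at least $-2\Phi(\mu)$. This suffices because $\alpha\beta\le(\alpha\beta)^{1/4}$.

Otherwise, for some nonempty $I$, the largest value $\Lambda$ among the ratios $\alpha_I/\alpha$ and $\beta_I/\beta$ exceeds $r^{|I|/3}$. By symmetry, suppose $\alpha_I(a^*)=\Lambda\alpha$. Put

$$A'=\{a\in A:a_I=a^*\},\qquad\psi=|A'|/|A|=\Lambda|\Omega|^{-|I|}.$$

After fixing $a_I=a^*$ and $z_I$, the kernel becomes $r^{|I|}W_{\mu(w,\cdot)}$, where $w=g(a^*,z_I)$. The two sections have densities at most $\Lambda\alpha$ and $\Lambda\beta$. For uniform $z_I$ the word $w$ is uniform, and

$$\sum_{w\in\mathbb F^I}\Phi(\mu(w,\cdot))=\sum_{T\subseteq V\setminus I}\theta^{|T|}\|\mu_{I\cup T}^-\|_1\le\theta^{-|I|}\Phi(\mu).$$

The induction hypothesis on $V\setminus I$ gives

$$
\begin{aligned}
\langle W_\mu,\mathbf 1_{A'\times B}\rangle&\ge-2|\Omega|^{-|I|}\theta^{-|I|}\Phi(\mu)(\Lambda^2\alpha\beta)^{1/4}\\
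&=-2\Phi(\mu)(\alpha\beta)^{1/4}\,\psi\,\Lambda^{-1/2}\theta^{-|I|}\\
&\ge-2\Phi(\mu)(\alpha\beta)^{1/4}\,\psi/4.
\end{aligned}
$$

For $(A\setminus A')\times B$, the induction hypothesis gives the lower bound $-2\Phi(\mu)(\alpha\beta)^{1/4}(1-\psi)^{1/4}$. Add the two bounds and use $(1-\psi)^{1/4}\le1-\psi/4$. □

### C. The List Assignments

Take $\mathcal Z=\Omega$ and $\mathcal L=\Omega^t$, with the coordinate projections as the maps $\pi_{sv}$. The consistent labelings are the restrictions $(z_{T_s})_s$ of the vectors $z\in\Omega^V$. For $a\in\Omega^V$, define the nonempty lists

$$L^a_s=\{\lambda\in\Omega^{T_s}:\ (g(a_v,\lambda_v))_{v\in T_s}\in b_s+\mathcal C\}.$$

Equal values at $v$ have equal images under $g(a_v,\cdot)$. So (12) shows that every $L^a$ is $\delta$-separating.

The matrix in the lemma is

$$M(a,z)=\sum_sp(s)\,\mathbf 1\{g(a,z)_{T_s}\notin b_s+\mathcal C\}-D.$$

Let $W=W_\mu$ for the measure in (13). The word $g(a,z)$ is uniform, $\mu$ has total mass one, and $\mu_{T_s}$ is supported on $b_s+\mathcal C$. Hence

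$$\langle W,M\rangle=-D.\tag{15}$$

Put $\eta=r^{-q/60}$. Our choice of $r$ gives $3\theta|V|\le r^{-1/12}$. By (13) and (14),

$$\Phi(\mu)\le\sum_{k>q}\frac{(3\theta|V|)^k}{k!}\le\eta^5,\qquad\|W\|\le(1+3r^{-1/2})^{|V|}\le2.$$

A function with values in $[0,1]$ is a mixture of indicators. Lemma 4 therefore gives $\langle W,f_1\otimes f_2\rangle\ge-2\eta^5$ for any two such functions.

Now let $G$ have entries in $[0,1]$ and rank at most four. Choose a maximal set of its rows whose pairwise distances in the maximum norm exceed $\eta$. By a volume comparison in the row space, this set has at most $(1+2/\eta)^4\le81\eta^{-4}$ members. Replace each row of $G$ by a chosen row within distance $\eta$, obtaining $G'$. Then $G'$ is a sum of at most $81\eta^{-4}$ products $f_1\otimes f_2$, so

$$\langle W,G'\rangle\ge-162\eta.$$

The difference $G-G'$ has rank at most four and Hilbert–Schmidt norm at most $\eta$. Its trace norm is thus at most $2\eta$, and $|\langle W,G-G'\rangle|\le4\eta$. Therefore $\langle W,G\rangle\ge-166\eta$.

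If $M$ is a sum of nonnegative matrices of rank at most four, each has entries in $[0,1]$ because $M\le1$. By (15), their number is at least

$$D\,r^{q/60}/166.$$

Here $n\le r\le n^{O(1)}$ and $q=\Omega(n/K^{1+\delta})$, with constants depending only on $\delta$. Both assertions of Lemma 2 follow for sufficiently small $\kappa$. □
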